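\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\EE{\mathbb{E}}

\begin{document}

\title{Persuasion by Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender must disclose every signal in a given body of evidence and chooses only the order. The receiver is a conservative Bayesian who takes the signals at face value and updates after each one. With two states, the optimal order follows an index that depends on neither the prior nor the strength of the bias, and no order prevents learning from a large informative i.i.d.\ sample. With three states, for every degree of conservatism there are environments in which reordering the sample makes the receiver asymptotically certain of a false state. When signals are binary and the unknown success rate ranges over a compact interval in $(0,1)$, we find the exact set of attainable limit beliefs and orders that attain them. Presenting all failures first maximizes the receiver's limit estimate in all such environments if and only if the weight on the prior is at most a threshold, numerically about $0.21$.

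\vspace{4mm}
\noindent Keywords: persuasion, conservative Bayesianism, order effects.
\end{abstract}

\newpage

\section{Introduction}

In the model of \citet{KG}, a sender persuades by deciding what evidence will be produced. Many advocates have no such power. The witnesses in a trial, the reviews of a product and the entries in a track record already exist, and there may be a duty to show them all. What is left to the advocate is the order of presentation. This choice is worthless against a Bayesian, but it is known to affect human judgment \citep{HE}.

\citet{AD} study sequential persuasion of a biased receiver. Their leading example is the conservative Bayesian, whose belief after each signal puts weight $\alpha\in(0,1)$ on the previous belief and weight $1-\alpha$ on its Bayesian update. They observe that exchanging two signals can change this receiver's final belief, which is why concavification fails in their model. In this paper we treat that effect as the sender's only instrument. The sender cannot design, conceal or repeat a signal, and cannot stop early. In which order should the evidence be presented, and how far can the order alone move the receiver?

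Proposition \ref{prop-index} answers the first question for two states and arbitrary evidence. The unfavorable signals should come first, from the weakest to the strongest. The favorable signals should follow, from the strongest to the weakest. The same order is optimal for every prior and every $\alpha$. Proposition \ref{prop-safe} shows that the harm is limited: with two states, a large informative i.i.d.\ sample leads the receiver to the truth in every order.

A third state removes this protection. Proposition \ref{prop-finite} considers a record of successes and failures whose rate takes one of finitely many values. It gives an explicit condition under which showing the failures first makes the receiver asymptotically certain of the highest rate, although the true rate is lower. For every $\alpha$ the condition holds in some three-state environment. For example, if $\alpha=3/4$ and a coin may have bias $1/4$, $1/2$ or $3/4$, then a long and complete record of a fair coin can be arranged to convince the receiver of either false hypothesis.

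Our main result, Proposition \ref{prop-interval}, solves the large-sample problem when the rate can be any point of an interval $[\ell,u]\subset(0,1)$ and the observed frequency is in its interior. The attainable limit beliefs are exactly the point masses on an interval $[p_-,p_+]$, whose endpoints are determined by a linear integral equation. This interval does not depend on the full-support prior. It has the observed frequency in its interior, and it is all of $[\ell,u]$ when $\alpha$ is close to one. Its upper end is reached in two phases. The sender first mixes the failures with just enough successes to hold the receiver's estimate at a fixed low level, and then releases the remaining successes. One might expect that the first phase should contain no successes at all. Proposition \ref{prop-threshold} shows that this is right in all these environments exactly when $\alpha\le\alpha^*$, for an explicit constant $\alpha^*\approx0.21$.

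The mechanism is a contrast effect. A conservative Bayesian reads each signal as if the success rate had been pulled toward their current estimate. When that estimate is low, failures count for little against high rates and successes count for much in their favor. The sender therefore wants the receiver to be pessimistic for as long as possible. With two states, the true state wins every large-sample contest however the receiver is prepared. With three, the sender can keep the receiver at a low false state while the contest between the true state and a high false state is being decided.

\subsection{Related literature}

The closest paper is \citet{AD}, whose updating procedure we use. It extends the static model of \citet{dCZ}. \citet{Kob} and \citet{YY} link the irrelevance of sequential persuasion to the divisibility property of \citet{Cripps}. In all of these papers the sender designs experiments, and realizations arrive in the order in which they are drawn. \citet{Zhao} also keeps the evidence fixed, but lets a designer choose the context in which a hypothesis tester evaluates it.

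Conservative updating has foundations in \citet{Ep} and \citet{Kov}. \citet{ENS} prove that such an agent eventually forecasts correctly from i.i.d.\ data. Our results show that with two states learning survives every rearrangement of the data, and that with three states it need not.

Order effects are documented by \citet{HE} and \citet{Sar}, and the idea of contrast is central to the former's descriptive model. \citet{RS} obtain order effects and wrong long-run beliefs from confirmatory bias, without a sender. \citet{Shu} show that reordering training data can derail stochastic gradient descent. We know of no earlier characterization of optimal orders, or of the beliefs attainable by reordering, for a conservative Bayesian.

Three techniques in the proofs are borrowed. Proposition \ref{prop-index} uses the adjacent-interchange argument of scheduling theory \citep{Smith}; see \citet{KMS} for the ordering of compositions of piecewise linear maps. Lemma \ref{lemma-balance} is a discrete version of Tanaka's formula. Lemma \ref{lemma-sign} adapts the characteristic-equation test for oscillation of delay equations \citep{GL}. We give full proofs of all three.

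\section{The model}

\subsection{Environment}

There is a sender S and a receiver R. The state space $\Omega$ is a finite set or a compact interval, and R has a full-support prior $\mu_0$. A \emph{signal} $x$ is a realization of some experiment with finitely many outcomes, and $L_x(\omega)$ is its probability in state $\omega$. A \emph{file} is a finite list of signals, whose joint likelihood is the product of the functions $L_x$.

S sees the file and presents all of its signals, once each, in an order $(x_1,\ldots,x_n)$ of their choice. R acts after the last signal. A Bayesian's final belief would be the same for all orders.

\subsection{Conservative Bayesianism}

Fix $\alpha\in(0,1)$, and write $\beta=1-\alpha$ throughout. R starts at $\nu_0=\mu_0$. After the $t$th signal R's belief $\nu_t$ is $\alpha$ times $\nu_{t-1}$ plus $\beta$ times the Bayesian update of $\nu_{t-1}$:
\begin{equation}\label{eq-update}
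\nu_t(d\omega)=\left(\alpha+\beta\,\frac{L_{x_t}(\omega)}{\int L_{x_t}\,d\nu_{t-1}}\right)\nu_{t-1}(d\omega).
\end{equation}
Thus R takes each signal at face value and infers nothing from its position. Every $\nu_t$ has full support. We call $\nu_n$ the \emph{final belief}. Convergence of beliefs means weak convergence, and $\delta_p$ is the point mass at $p$.

\section{Two states}

Let $\Omega=\{0,1\}$, identify a belief with the probability of state 1, and suppose that S wants this probability to be high. A signal matters only through its likelihood ratio $\lambda=L_x(1)/L_x(0)\in[0,\infty]$.

\begin{example}
Let $\mu_0=\alpha=1/2$. Suppose that the file has likelihood ratios $3$ and $1/3$, as in the first example of \citet{AD}. The final belief is about $0.509$ if the favorable signal comes last and about $0.491$ if it comes first. This suggests saving the best for last. But if the ratios are $9$ and $3$, the final belief is $0.7875$ when the stronger signal comes first and only $0.78125$ when it comes last. \hfill\qed
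\end{example}

One index accounts for both comparisons. Signals with $\lambda=1$ leave every belief unchanged and can be placed anywhere.

\begin{definition}
The \textbf{index} of a signal with likelihood ratio $\lambda\ne1$ is $z=1/(\lambda-1)$, with $z=0$ if $\lambda=\infty$.
\end{definition}

\begin{proposition}\label{prop-index}
Let $\Omega=\{0,1\}$ and take any file with no signal of likelihood ratio 1. For every $\mu_0$ and $\alpha$, an order maximizes the final belief if and only if the index is non-decreasing along it.
\end{proposition}

As $\lambda$ falls from 1 to 0, the index rises from $-\infty$ to $-1$. As $\lambda$ falls from $\infty$ to 1, it rises from $0$ to $\infty$. So the most damaging signal is followed immediately by the most helpful one, and the weak signals go at the two ends.

The next result limits what this order can accomplish. Its first part lets S generate the file as well, by a \emph{sequential persuasion strategy}: a finite procedure in which each experiment, and the decision to stop, may depend on earlier realizations.

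\begin{proposition}\label{prop-safe}
Let $\Omega=\{0,1\}$ and let the true state be 0.\\
(i) If the file is generated by a sequential persuasion strategy, then for every $c\in(0,1)$ the probability that some order gives $\nu_n\ge c$ is at most $\frac{\mu_0}{1-\mu_0}\cdot\frac{1-c}{c}$.\\
(ii) If the file consists of the first $n$ i.i.d.\ draws from an informative experiment, then the maximum of $\nu_n$ over all orders converges to 0 almost surely.
\end{proposition}

The bound in (i) is the one that applies to a Bayesian receiver. With two states, then, design and reordering together produce no more wrongful convictions than optimal persuasion of a Bayesian judge.

\section{Finitely many states}

From now on we consider evidence of the simplest kind.

\begin{definition}
In a \textbf{success-rate environment}, $\Omega\subset(0,1)$ has smallest element $\ell$ and largest element $u>\ell$. Each signal is a success ($x=1$) with probability $\omega$ and a failure ($x=0$) otherwise. The \textbf{sorted order} presents all failures before all successes.
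\end{definition}

We fix a sequence of files, where the $n$th file has $n$ signals and a fraction $f_n\to f$ of them are successes. For an i.i.d.\ sample this holds almost surely, with $f$ equal to the true state.

Call the mean $m_t$ of $\nu_t$ R's \emph{estimate}, and let
$$q(m,\omega)=\alpha m+\beta\omega.$$
The factor in (\ref{eq-update}) equals $q(m_{t-1},\omega)/m_{t-1}$ after a success and $(1-q(m_{t-1},\omega))/(1-m_{t-1})$ after a failure. R therefore acts like a Bayesian who thinks that the $t$th signal succeeds with probability $q(m_{t-1},\omega)$.\footnote{\citet{NY} axiomatize agents who mix the stated experiment with a fixed alternative. Here the alternative moves with R's estimate, and this is what makes the order matter.}

\begin{example}\label{ex-three}
Let $\Omega=\{1/4,1/2,3/4\}$ and $\alpha=3/4$. While R's estimate is near $1/4$, R treats the three rates as if they were about $4/16$, $5/16$ and $6/16$. Of these, the last is the best explanation of a fair coin. So the record of a fair coin, if it could all be shown at this estimate, would be read as support for the state $3/4$. \hfill\qed
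\end{example}

S cannot keep the estimate low to the very end, because R must eventually be brought up to the high state. The question is whether enough of the file can be shown before that happens.

\begin{proposition}\label{prop-finite}
Consider a success-rate environment with finite $\Omega$, and let $f\in\Omega$.\\
(i) If $f\in\{\ell,u\}$, the final belief converges to $\delta_f$ whatever orders are used.\\
(ii) If $\ell<f<u$ and, with $\bar q=\alpha\ell+\beta u$,
\begin{equation}\label{eq-cond}
(f-\ell)\,\bar q(1-\bar q)>\beta\,u(1-f)(u-\ell),
\end{equation}
then under the sorted order the final belief converges to $\delta_u$.
\end{proposition}

For given $\ell<f<u$, condition (\ref{eq-cond}) holds when $\alpha$ is close to 1. For any given $\alpha$, $\ell$ and $u$, it holds when $f$ is close to $u$, because concavity gives $\bar q(1-\bar q)>\beta u(1-u)$. Hence every degree of conservatism admits a three-state environment in which learning fails. In Example \ref{ex-three} with $f=1/2$ the condition reads $15/256>12/256$. The sorted order thus convinces R of the rate $3/4$, and by symmetry the reverse order convinces R of the rate $1/4$.

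\section{An interval of states}

When $\Omega=[\ell,u]$ we can say exactly what S can achieve with a large file. The relevant orders form a one-parameter family.

\begin{definition}
Let $h\in[\ell,f)$. The \textbf{$h$-holding order} has two phases. As long as failures remain, S presents a success if R's current estimate is below $h$ and a success is available, and a failure otherwise. S then presents the remaining successes.
\end{definition}

The $\ell$-holding order is the sorted order.

To motivate the next equation we argue informally, counting successes per failure in the file. Holding the estimate at $h$ takes $h/(1-h)$ successes. Suppose that a further $\gamma_h(m)\,dm$ successes raise it from $m$ to $m+dm$. When the estimate reaches $y$, the likelihood that R perceives should peak at $y$. The first-order condition for this is
\begin{equation}\label{eq-volterra}
\frac{h}{1-h}\cdot\frac{1}{q(h,y)}+\int_h^y\frac{\gamma_h(m)}{q(m,y)}\,dm=\frac{1}{1-q(h,y)},\qquad h\le y<1.
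\end{equation}
For each $h\in(0,1)$ this equation has a unique continuous solution $\gamma_h$, and the solution is positive (Lemma \ref{lemma-phi}). Define
$$\Phi(h,p)=\frac{h}{1-h}+\int_h^p\gamma_h(m)\,dm,\qquad 0<h\le p<1.$$
This is the number of successes per failure that takes R to $p$ by way of $h$. For a Bayesian the corresponding number is $p/(1-p)$. Let
\begin{equation}\label{eq-pplus}
p_+=\max\left\{p\in[\ell,u]:\ \Phi(h,p)\le\frac{f}{1-f}\ \text{ for some } h\in[\ell,p]\right\}.
\end{equation}
Define $p_-$ by exchanging successes and failures: $1-p_-$ is the value of (\ref{eq-pplus}) for the interval $[1-u,1-\ell]$ and the frequency $1-f$.

\begin{proposition}\label{prop-interval}
Consider a success-rate environment with $\Omega=[\ell,u]$, any full-support prior, and $\ell<f<u$.\\
(i) Whatever orders are used, every limit point of the final beliefs is $\delta_p$ for some $p\in[p_-,p_+]$.\\
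(ii) For every $p\in[p_-,p_+]$ there are orders under which the final belief converges to $\delta_p$. For $p=p_+$ one can use the $h$-holding order, where $h$ minimizes $\Phi(\cdot,p_+)$ on $[\ell,p_+]$.\\
(iii) We have $f<p_+\le f+\frac{\alpha}{\beta}(f-\ell)$, and $p_+=u$ if (\ref{eq-cond}) holds. The symmetric statements hold for $p_-$. In particular, $[p_-,p_+]=\Omega$ for all $\alpha$ close enough to 1.
\end{proposition}

The difficulty is in part (i), since S may drive the estimate up and down many times and R's belief depends on the whole path. The proof rests on the following observation. When the estimate falls below a level $y$ and later returns to it, the slope of R's perceived log-likelihood at $y$ is negligible at both moments. The signals shown in between must therefore have offsetting effects on that slope. This gives one linear constraint for each $y$, whatever the path. A suitable combination of these constraints shows that, if R is to end at $p$, each failure shown at an estimate $m\le p$ must be paid for with $\Phi(m,p)$ successes. S does best by showing all failures where this price is lowest.

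\begin{example}
Let $\Omega=[0.1,0.9]$, $\alpha=1/2$ and $f=1/2$. A numerical evaluation of $\Phi$ gives $[p_-,p_+]\approx[0.25,0.75]$. A long record of a fair coin can be arranged to make R nearly certain of any rate in this range. \hfill\qed
\end{example}

It remains to locate the best holding level. Raising $h$ above $\ell$ makes the failures more damaging. On the other hand, it lets S show more successes before the estimate passes $h$. To compare these forces, let
$$H(\alpha,\theta)=\alpha+2\alpha^2\int_0^1\frac{v^{-\theta}}{(1-\alpha+\alpha v)^3}\,dv,$$
and let $\alpha^*$ be the largest $\alpha\in(0,1)$ such that $H(\alpha,\theta)\le\theta$ for some $\theta\in(0,1)$. We show in the appendix that $\alpha^*$ exists and that $0<\alpha^*\le1/\sqrt8$. Numerically, $\alpha^*\approx0.21$.

\begin{proposition}\label{prop-threshold}
The sorted order makes the final belief converge to $\delta_{p_+}$ in every environment of Proposition \ref{prop-interval} if and only if $\alpha\le\alpha^*$.
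\end{proposition}

Against a mildly conservative receiver, therefore, S needs to know neither $\alpha$ nor the prior to order a large file optimally. Against a more conservative one, there are environments in which S does strictly better by diluting the failures with a positive fraction of the successes.

\section{Discussion}

\subsection{Ordering versus designing}

Reordering can produce outcomes that no design of experiments can. Let $\Omega$ be finite, let $\omega$ be the true state, and suppose that the signals of a sequential persuasion strategy reach R as they are drawn. Put $Y_t=L_{x_t}(\omega)/\int L_{x_t}d\nu_{t-1}$. Given the past, $1/Y_t$ has expectation at most 1, and convexity gives $1/(\alpha+\beta Y_t)\le\alpha+\beta/Y_t$. By (\ref{eq-update}), $1/\nu_t(\omega)$ is a supermartingale. R therefore ends with weight at most $\epsilon$ on the true state with probability at most $\epsilon/\mu_0(\omega)$. For an i.i.d.\ sample sorted as in Proposition \ref{prop-finite}(ii), this probability tends to 1 for every $\epsilon>0$.

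\subsection{Linear and Crawford-Sobel preferences}

In the linear and Crawford-Sobel environments of \citet{AD}, R's action is their estimate. Suppose that $\Omega=[\ell,u]$ and that the file is a large i.i.d.\ sample in an interior state $\omega$. Proposition \ref{prop-interval}, with $f=\omega$, then gives S's limit payoff. A sender who prefers higher actions obtains the action $p_+>\omega$, so the gain from ordering does not vanish as evidence accumulates. A sender whose ideal action is $\omega+b$ obtains it in the limit if and only if $p_-\le\omega+b\le p_+$.

\subsection{Other receivers and other evidence}

The results concern the rule (\ref{eq-update}), and they do not extend to every form of underreaction. A receiver who raises each likelihood to a fixed power below one and then applies Bayes rule also underreacts, but is unaffected by order. We have also assumed that R does not try to infer the rest of the file from the part already shown. Finally, with more than two states our results are asymptotic and cover binary signals only. Exactly optimal orders for a given file, and attainable beliefs with richer signals, remain open in that case.

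\appendix

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop-index}}

\smallskip

A signal with index $z\in(-\infty,-1]\cup[0,\infty)$ takes the belief $\nu\in(0,1)$ to
$$T_z(\nu)=\alpha\nu+\beta\frac{\nu(1+z)}{\nu+z}=\nu+\frac{\beta\nu(1-\nu)}{\nu+z}.$$
The map $T_z$ is strictly increasing and sends $(0,1)$ into itself. The sign of $\nu+z$ is the same for all $\nu\in(0,1)$.

Take indices $z,w$ and put $v=\nu(1-\nu)$, $a=\nu+z$, $b=\nu+w$ and $d=\beta v/a$. Then $T_z(\nu)=\nu+d$ and $T_z(\nu)+w=b+d=(ab+\beta v)/a$. Hence
\begin{align*}
T_w(T_z(\nu))-\nu&=d+\beta\,\frac{v+(1-2\nu)d-d^2}{b+d}\\
&=\frac{\beta v}{ab+\beta v}\left(a+b+\beta(1-2\nu)+\frac{\alpha\beta v}{a}\right).
\end{align*}
Only the last term in parentheses changes when $z$ and $w$ are exchanged, so
$$T_w(T_z(\nu))-T_z(T_w(\nu))=\frac{\alpha\beta^2v^2\,(w-z)}{ab\,(ab+\beta v)}.$$
The denominator equals $a^2(\nu+w)(T_z(\nu)+w)$, which is positive. Thus, of two adjacent signals with different indices, showing the lower index first gives a strictly higher belief after the pair. All later maps are strictly increasing, so it also gives a strictly higher final belief. Every optimal order therefore has non-decreasing indices. An optimal order exists, and all orders with non-decreasing indices apply the same sequence of maps, so all of them are optimal. \hfill\qed

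\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-safe}}

\smallskip

In state 0 all realized likelihood ratios are finite. By (\ref{eq-update}), a signal with ratio $\lambda$ shown at belief $\nu$ multiplies R's odds by
$$1+\frac{\beta(\lambda-1)}{1+\alpha\nu(\lambda-1)}=\alpha+\beta\lambda-\frac{\alpha\beta\nu(\lambda-1)^2}{1+\alpha\nu(\lambda-1)}\le\alpha+\beta\lambda.$$
So for every order
$$\frac{\nu_n}{1-\nu_n}\le\frac{\mu_0}{1-\mu_0}\prod_{i=1}^n(\alpha+\beta\lambda_i).$$
The right-hand side does not depend on the order, so we may number the signals as they were drawn. In state 0 each $\lambda_i$ has conditional expectation at most 1 given the earlier draws. The partial products form a non-negative supermartingale, so the product at termination has expectation at most 1. Markov's inequality gives (i).

For an informative experiment, $\lambda$ is not almost surely equal to 1 in state 0. Hence $\EE\log(\alpha+\beta\lambda)<\beta\,\EE[\lambda-1]\le0$, and the strong law of large numbers gives (ii). \hfill\qed

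\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-finite}}

\smallskip

We begin with notation that is used in all the remaining proofs. For $m,y\in[\ell,u]$ let
$$k_1(m,y)=\frac1{q(m,y)},\qquad k_0(m,y)=-\frac1{1-q(m,y)},$$
and let $M=\max\{1/\ell,1/(1-u)\}$. Both functions are smooth and decreasing in each argument. They satisfy $\partial k_x/\partial y\le-\beta$, $1\le k_1\le M$ and $-M\le k_0\le-1$. Iterating (\ref{eq-update}) shows that $\nu_t(d\omega)$ is proportional to $e^{\Lambda_t(\omega)}\mu_0(d\omega)$, where
$$\Lambda_t(y)=\sum_{s=1}^t\Big[x_s\log q(m_{s-1},y)+(1-x_s)\log\big(1-q(m_{s-1},y)\big)\Big].$$
We regard $\Lambda_t$ as a function on all of $[\ell,u]$. Its derivative is $\beta Z_t$, where
$$Z_t(y)=\sum_{s=1}^tk_{x_s}(m_{s-1},y).$$

(i) By symmetry it is enough to treat $f=\ell$. Since $m_{s-1}\ge\ell$, for every order and every $\omega>\ell$,
$$\frac{\Lambda_n(\omega)-\Lambda_n(\ell)}{\beta n}\le\int_\ell^\omega\left(\frac{f_n}{q(\ell,y)}-\frac{1-f_n}{1-q(\ell,y)}\right)dy.$$
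The right-hand side has a negative limit, because $f_n\to\ell$ and $q(\ell,y)>\ell$ for $y>\ell$. Hence $\nu_n(\omega)\to0$.

(ii) Let $N=n(1-f_n)$ be the number of failures, and fix $0<c<\ell/(1-\ell)$. For large $n$ the file has more than $cN$ successes. Let $t\le N+\lfloor cN\rfloor$. The first $t$ signals of the sorted order contain $N_t\ge t/(1+c)$ failures and at most $cN_t$ successes. So for all $y$,
$$Z_t(y)\le N_t\left(\frac c\ell-\frac1{1-\ell}\right)\le-\eta t,$$
where $\eta>0$ does not depend on $t$ or $n$. It follows that $\nu_t(\omega)\le e^{-\beta\eta t(\omega-\ell)}/\mu_0(\ell)$. As $\Omega$ is finite, the sum of $m_t-\ell$ over these $t$ is bounded uniformly in $n$. Each later signal is a success and adds at least $k_1(u,u)=1/u$ to $Z_n(u)$. Therefore
$$Z_n(u)\ge-\frac N{1-\bar q}+\frac{cN}{\bar q}+\frac{nf_n-cN}{u}-O(1).$$
Divide by $n$, let $n\to\infty$, and then let $c\uparrow\ell/(1-\ell)$. Using $\bar q-\ell=\beta(u-\ell)$,
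$$\liminf_n\frac{Z_n(u)}n\ge\frac1{1-\ell}\left(\frac{f-\ell}u-\frac{\beta(1-f)(u-\ell)}{\bar q(1-\bar q)}\right),$$
which is positive by (\ref{eq-cond}). Since $Z_n$ is decreasing, $\Lambda_n(u)-\Lambda_n(\omega)\ge\beta(u-\omega)Z_n(u)\to\infty$ for every $\omega<u$. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-interval}}

\smallskip

For $t\ge1$ let $p_t$ be the maximizer of the strictly concave function $\Lambda_t$ on $[\ell,u]$. We have $Z_t(p_t)\ge0$ if $p_t>\ell$, and $Z_t(p_t)\le0$ if $p_t<u$. Since $Z_t'\le-\beta t$, for every $y\in(\ell,u)$,
\begin{equation}\label{eq-sign}
Z_t(y)\text{ has the sign of }p_t-y,\quad\text{and}\quad|Z_t(y)|\ge\beta t\,|p_t-y|.
\end{equation}
We need three lemmas. The first says that R's belief concentrates at $p_t$.

\begin{lemma}\label{lemma-conc}
For every $\epsilon>0$, $\nu_t(\{\omega:|\omega-p_t|\ge\epsilon\})\to0$ as $t\to\infty$, uniformly over all sequences of signals. In particular, $m_t-p_t\to0$ uniformly.
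\end{lemma}

\begin{proof}
We have $\Lambda_t''\le-\beta^2t$ and $\Lambda_t'(p_t)(\omega-p_t)\le0$. So $\Lambda_t(\omega)\le\Lambda_t(p_t)-\beta^2\epsilon^2t/2$ when $|\omega-p_t|\ge\epsilon$. Also $|\Lambda_t'|\le Mt$, so $\Lambda_t(\omega)\ge\Lambda_t(p_t)-\beta^2\epsilon^2t/4$ when $|\omega-p_t|<\eta:=\beta^2\epsilon^2/(4M)$. By full support and compactness there is $c>0$ such that $\mu_0((p-\eta,p+\eta))\ge c$ for all $p\in[\ell,u]$. The probability in the statement is therefore at most $e^{-\beta^2\epsilon^2t/4}/c$.
\end{proof}

Now fix an order for each file. For $x\in\{0,1\}$, record the estimates at which the signals $x$ of the $n$th file are shown by the measure
$$\rho_x^n=\frac1n\sum_{t\le n:\ x_t=x}\delta_{m_{t-1}}.$$
By compactness, every subsequence has a further subsequence along which $\rho_0^n\to\rho_0$ and $\rho_1^n\to\rho_1$ weakly, and the final maximizer $p_n$ converges to some $p$. Call such a triple $(\rho_0,\rho_1,p)$ a \emph{limit} of the orders. Along this subsequence $m_n\to p$ and the final belief converges to $\delta_p$, by Lemma \ref{lemma-conc}. The masses of $\rho_0$ and $\rho_1$ are $1-f$ and $f$. Define
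$$Z(y)=\sum_x\int_{[\ell,u]}k_x(m,y)\,\rho_x(dm),\qquad B(y)=\sum_x\int_{[\ell,y]}k_x(m,y)\,\rho_x(dm).$$

\begin{lemma}\label{lemma-balance}
For every limit, $B(y)=0$ for almost every $y\in(\ell,p)$. Moreover, $Z(p)\ge0$ if $p>\ell$, and $Z(p)\le0$ if $p<u$.
\end{lemma}

\begin{proof}
Along the subsequence, $Z_n(y)/n\to Z(y)$. By (\ref{eq-sign}), $Z\ge0$ on $(\ell,p)$ and $Z\le0$ on $(p,u)$. Since $Z$ is continuous, the second claim follows.

Fix $y\in(\ell,p)$ that is not an atom of $\rho_0+\rho_1$, and fix $\epsilon>0$. By Lemma \ref{lemma-conc} and (\ref{eq-sign}) there is $T$, independent of $n$, with the following property: if $t\ge T$ and $|m_t-y|>\epsilon$, then $Z_t(y)$ has the sign of $m_t-y$ and $|Z_t(y)|>M$. For $0\le t<n$ compare the two numbers
$$\min\{Z_{t+1}(y),0\}-\min\{Z_t(y),0\}\qquad\text{and}\qquad\mathbf 1_{\{m_t\le y\}}\,k_{x_{t+1}}(m_t,y).$$
Both lie between 0 and $Z_{t+1}(y)-Z_t(y)=k_{x_{t+1}}(m_t,y)$, so they differ by at most $M$. They are equal if $t\ge T$ and $|m_t-y|>\epsilon$, because then $Z_t(y)$ and $Z_{t+1}(y)$ both have the sign of $m_t-y$. For large $n$ the first numbers sum to $\min\{Z_n(y),0\}=0$. Hence
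$$\left|\sum_x\int_{[\ell,y]}k_x(m,y)\,\rho_x^n(dm)\right|\le\frac{MT}n+M\,(\rho_0^n+\rho_1^n)([y-\epsilon,y+\epsilon]).$$
Since $y$ is not an atom, the left-hand side converges to $|B(y)|$. By the portmanteau theorem, $|B(y)|\le M(\rho_0+\rho_1)([y-\epsilon,y+\epsilon])$. Letting $\epsilon\to0$ gives $B(y)=0$.
\end{proof}

The third lemma supplies the weights with which we combine the constraints $B(y)=0$. Write $(g_1*g_2)(\tau)=\int_0^\tau g_1(\tau-s)g_2(s)\,ds$. Let $K(\tau)=\alpha/(\beta+\alpha e^{-\tau})^2$, and let $r$ be the continuous solution on $[0,\infty)$ of
\begin{equation}\label{eq-resolvent}
r+K*r=K.
\end{equation}
Here and below we use the standard fact that a linear Volterra equation of the second kind with continuous data has a unique continuous solution, given by its Neumann series. Put $\kappa(c)=c\,r(\log(1/c))$ for $c\in(0,1]$. No sign is assumed for $\kappa$.

\begin{lemma}\label{lemma-phi}
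Equation (\ref{eq-volterra}) has a unique continuous solution, and it is positive. For $0<m\le p<1$,
\begin{align}
\frac p{q(m,p)}-\int_m^p\frac{\kappa(y/p)}{q(m,y)}\,dy&=1,\label{eq-dual1}\\
\frac p{1-q(m,p)}-\int_m^p\frac{\kappa(y/p)}{1-q(m,y)}\,dy&=\Phi(m,p).\label{eq-dual0}
\end{align}
The function $\Phi$ is continuous, and strictly increasing in its second argument. For $h<p$, writing $q=q(h,p)$,
\begin{equation}\label{eq-bounds}
\frac q{1-q}\le\Phi(h,p)<\frac p{1-p},\qquad\Phi(h,p)\le\frac h{1-h}+\frac{\beta p(p-h)}{(1-h)\,q(1-q)}.
\end{equation}
\end{lemma}

\begin{proof}
Equation (\ref{eq-volterra}) holds automatically at $y=h$. It is therefore equivalent to its derivative in $y$, which is
$$\frac{\gamma_h(y)}{\beta y}=\frac{h}{(1-h)\,q(h,y)^2}+\frac1{(1-q(h,y))^2}+\int_h^y\frac{\gamma_h(m)}{q(m,y)^2}\,dm.$$
This is an equation of the second kind with positive continuous data. It has a unique continuous solution, and every term of the Neumann series is non-negative, with the first term positive. So $\gamma_h>0$ and $\Phi(h,\cdot)$ is strictly increasing.

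The left-hand side of (\ref{eq-dual1}) depends only on $m/p$, so we may evaluate it at $p=1$. It equals 1 at $m=1$, and its derivative in $m$ is
$$-\frac\alpha{q(m,1)^2}+\frac{\kappa(m)}m+\int_m^1\frac{\alpha\,\kappa(y)}{q(m,y)^2}\,dy.$$
With $m=e^{-\tau}$ and $y=e^{-s}$ this becomes $-K(\tau)+r(\tau)+(K*r)(\tau)=0$. This proves (\ref{eq-dual1}).

Next take $p$ times equation (\ref{eq-volterra}) at $y=p$, and subtract the integral over $y\in[h,p]$ of $\kappa(y/p)$ times the same equation. By Fubini's theorem and (\ref{eq-dual1}), the left-hand side becomes $h/(1-h)+\int_h^p\gamma_h=\Phi(h,p)$. The right-hand side becomes the expression in (\ref{eq-dual0}) with $m=h$. This proves (\ref{eq-dual0}), and with it the continuity of $\Phi$.

Finally, use $q\le q(m,p)\le p$ in (\ref{eq-volterra}) at $y=p$. This gives
$$\frac{\Phi(h,p)}p\le\frac{h}{(1-h)q}+\frac1p\left(\Phi(h,p)-\frac h{1-h}\right)\le\frac1{1-q}\le\frac{\Phi(h,p)}q.$$
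Since $q<p$ and $q-h=\beta(p-h)$, the bounds (\ref{eq-bounds}) follow.
\end{proof}

We now prove the proposition. For any limit $(\rho_0,\rho_1,p)$, Lemma \ref{lemma-balance} gives $pB(p)=pB(p)-\int_\ell^p\kappa(y/p)B(y)\,dy$. Applying Fubini's theorem, (\ref{eq-dual1}) and (\ref{eq-dual0}) to the right-hand side yields
\begin{equation}\label{eq-account}
pB(p)=\rho_1([\ell,p])-\int_{[\ell,p]}\Phi(m,p)\,\rho_0(dm).
\end{equation}
We treat part (iii) first, since part (ii) uses it.

\medskip

\noindent\underline{Part (iii)}. The maximum in (\ref{eq-pplus}) exists because $\Phi$ is continuous and $\Phi(\ell,\ell)<f/(1-f)$. By (\ref{eq-bounds}), $\Phi(\ell,f)<f/(1-f)$, so $p_+>f$ by continuity.

Let $h^*$ minimize $\Phi(\cdot,p_+)$ on $[\ell,p_+]$. Then $\Phi(h^*,p_+)\le f/(1-f)<\Phi(p_+,p_+)$, so $h^*<p_+$. The lower bound in (\ref{eq-bounds}) now gives $\alpha h^*+\beta p_+\le f$. This implies that $h^*<f$ and that $p_+\le f+\frac\alpha\beta(f-\ell)$.

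If (\ref{eq-cond}) holds, the last bound in (\ref{eq-bounds}) gives
$$\Phi(\ell,u)<\frac\ell{1-\ell}+\frac{f-\ell}{(1-\ell)(1-f)}=\frac f{1-f},$$
so $p_+=u$. Condition (\ref{eq-cond}) and its mirror image both hold for $\alpha$ close to 1.

\medskip

\noindent\underline{Part (i)}. Every limit point of the final beliefs is $\delta_p$ for some limit $(\rho_0,\rho_1,p)$. By symmetry it suffices to show that $p\le p_+$, and we may assume that $p>\ell$. For $m>p$ we have $pk_1(m,p)\le1$ and $pk_0(m,p)\le-p/(1-p)=-\Phi(p,p)$. Together with Lemma \ref{lemma-balance} and (\ref{eq-account}), this gives
$$0\le pZ(p)\le f-\int_{[\ell,u]}\Phi(\min\{m,p\},p)\,\rho_0(dm)\le f-(1-f)\min_{h\in[\ell,p]}\Phi(h,p).$$
Hence $p\le p_+$.

\medskip

\noindent\underline{Part (ii)}. Fix $h\in[\ell,f)$. We claim that under the $h$-holding order the final belief converges to $\delta_{P(h)}$, where
\begin{equation}\label{eq-P}
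P(h)=\max\left\{p\in[h,u]:\ \Phi(h,p)\le f/(1-f)\right\}.
\end{equation}

First run the rule of the first phase forever, with unlimited supplies of both signals. Let $y\in(h,u)$. For large $t$, if $Z_t(y)\ge0$ then $p_t\ge y$, and so $m_t>h$ by Lemma \ref{lemma-conc}. The next signal is then a failure, and $Z_{t+1}(y)\le Z_t(y)-1$. Since increments are at most $M$, it follows that $Z_t(y)\le M$ for all large $t$. By (\ref{eq-sign}), $\limsup_t p_t\le y$. In the same way $\liminf_t p_t\ge y$ for every $y\in(\ell,h)$. Thus $p_t\to h$ and $m_t\to h$.

If $h=\ell$, this infinite sequence contains no successes. If $h>\ell$, then $Z_t(p_t)=0$ for large $t$. The fraction $\phi_t$ of successes among the first $t$ signals then satisfies $\phi_t/h-(1-\phi_t)/(1-h)\to0$, so $\phi_t\to h$. In both cases the limit frequency is below $f$. For large $n$, therefore, the successes do not run out in the first phase, and that phase is an initial segment of the infinite sequence whose length tends to infinity.

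Take any limit $(\rho_0,\rho_1,p)$ of the $h$-holding orders. We have just shown that $\rho_0=(1-f)\delta_h$. A success never lowers the estimate, so $m_t$ is non-decreasing in the second phase. Hence $p\ge h$ and $\rho_1$ is supported on $[h,p]$. Thus $Z(p)=B(p)$, and (\ref{eq-account}) reads
$$pZ(p)=f-(1-f)\Phi(h,p).$$
If $p<u$, Lemma \ref{lemma-balance} gives $\Phi(h,p)\ge f/(1-f)>\Phi(h,h)$. So $p>h\ge\ell$ in all cases, and the same lemma gives $\Phi(h,p)\le f/(1-f)$, with equality if $p<u$. As $\Phi(h,\cdot)$ is strictly increasing, $p=P(h)$. This proves the claim.

With $h^*<f$ as in part (iii), we have $P(h^*)=p_+$ by (\ref{eq-pplus}) and (\ref{eq-P}). For $p\in(f,p_+)$ we have $\Phi(h^*,p)<f/(1-f)<\Phi(f,p)$. So some $h\in(h^*,f)$ satisfies $\Phi(h,p)=f/(1-f)$, and then $P(h)=p$. Points of $[p_-,f)$ are attained by symmetry. The point $f$ is attained by a diagonal argument, taking targets that decrease to $f$ sufficiently slowly as $n$ grows. \hfill\qed

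\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-threshold}}

\smallskip

Let $A$ be the set of $\alpha\in(0,1)$ such that $H(\alpha,\theta)\le\theta$ for some $\theta\in(0,1)$. The function $H$ is continuous and increasing in $\alpha$, and $H(\alpha,1/2)\to0$ as $\alpha\to0$. Since $H(\alpha,\theta)\ge2\alpha^2/(1-\theta)$, the inequality $H\le\theta$ forces $2\alpha^2\le\theta(1-\theta)$. This gives $\alpha\le1/\sqrt8$, and it keeps $\theta$ in a compact subset of $(0,1)$ as $\alpha$ approaches $\sup A$. Hence $A=(0,\alpha^*]$ with $0<\alpha^*\le1/\sqrt8$.

\begin{lemma}\label{lemma-sign}
The solution $r$ of (\ref{eq-resolvent}) is non-negative on $[0,\infty)$ if and only if $\alpha\le\alpha^*$.
\end{lemma}

\begin{proof}
We have $K(0)=\alpha$ and $K'(\tau)=2\alpha^2e^{-\tau}/(\beta+\alpha e^{-\tau})^3$. So $K'(\tau)\ge2\alpha^2e^{-\tau}$, $K'(\tau)\to0$, and
$$H(\alpha,\theta)=\alpha+\int_0^\infty K'(s)e^{\theta s}\,ds.$$
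Let $W(\tau)=1-\int_0^\tau r$. Substituting $K=\alpha+1*K'$ in $r=K-K*r$ gives
\begin{equation}\label{eq-delay}
-W'=r=\alpha W+K'*W.
\end{equation}
On the maximal interval $[0,\bar\tau)$ where $W>0$, the continuous function $g=-W'/W$ therefore satisfies
\begin{equation}\label{eq-g}
g(\tau)=\alpha+\int_0^\tau K'(s)\exp\left(\int_{\tau-s}^\tau g\right)ds.
\end{equation}

Suppose that $H(\alpha,\theta)\le\theta$. Then $g(0)=\alpha<\theta$. At a first point with $g(\tau)=\theta$, (\ref{eq-g}) would give $g(\tau)<H(\alpha,\theta)\le\theta$, which is impossible. So $g<\theta$ and $W(\tau)\ge e^{-\theta\tau}$ on $[0,\bar\tau)$. Hence $\bar\tau=\infty$, and $r>0$ by (\ref{eq-delay}).

Conversely, suppose that $r\ge0$, so that $W$ is non-increasing. If $\bar\tau<\infty$, then $W(\bar\tau)=0$ and $W'(\bar\tau)<0$ by (\ref{eq-delay}). So $W\le-\eta$ eventually, for some $\eta>0$. For large $\tau$ we then get $r(\tau)\le-\alpha\eta+\int_0^{\bar\tau}K'(\tau-s)\,ds<0$, a contradiction. Thus $W>0$ everywhere.

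For $\tau\ge1$, (\ref{eq-delay}) now gives $r(\tau)\ge ce^{-\tau}$ with $c=2\alpha^2\int_0^1W>0$. Hence $W(\tau)\ge\int_\tau^\infty r\ge ce^{-\tau}$, that is, $\int_0^\tau g\le\tau-\log c$. So $\theta:=\liminf_{\tau\to\infty}g(\tau)$ lies in $[\alpha,1]$. Apply Fatou's lemma to (\ref{eq-g}) along a sequence $\tau_j\to\infty$ with $g(\tau_j)\to\theta$. This gives $\theta\ge\alpha+\int_0^\infty K'(s)e^{\theta s}ds$. The integral diverges at $\theta=1$, so $\theta<1$ and $\alpha\in A$.
\end{proof}

Differentiating (\ref{eq-dual0}) gives, for $h<p$,
\begin{equation}\label{eq-deriv}
\frac{\partial\Phi}{\partial h}(h,p)=\frac{\kappa(h/p)}{1-h}+\alpha\left[\frac p{(1-q(h,p))^2}-\int_h^p\frac{\kappa(y/p)}{(1-q(h,y))^2}\,dy\right].
\end{equation}

\noindent(If) Let $\alpha\le\alpha^*$, so that $\kappa\ge0$. Since $q(h,y)\le q(h,p)$ for $y\le p$, (\ref{eq-dual0}) shows that the bracket in (\ref{eq-deriv}) is at least $\Phi(h,p)/(1-q(h,p))>0$. Thus $\Phi(\cdot,p_+)$ is minimized at $\ell$. By Proposition \ref{prop-interval}(ii), the sorted order attains $p_+$.

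\medskip

\noindent(Only if) Let $\alpha>\alpha^*$. By Lemma \ref{lemma-sign}, $\kappa(c)<0$ for some $c\in(0,1)$. At $h=cp$ the bracket in (\ref{eq-deriv}) is $O(p)$ as $p\to0$, so we can fix $p$ with $\frac{\partial\Phi}{\partial h}(cp,p)<0$. Put $\ell=cp$, take any $u\in(p,1)$, and define $f$ by $f/(1-f)=\Phi(\ell,p)$. Then $\ell<f<p$ by (\ref{eq-bounds}). By (\ref{eq-P}), the sorted order leads to $\delta_p$. But $\Phi(h,p)<f/(1-f)$ for $h$ slightly above $\ell$, so $p_+>p$ by continuity. \hfill\qed

\end{document}
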